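# When Patience Corrects the Neglect of Time Lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian agent observes successes and failures and wrongly believes that each outcome depends only on his current action. The true process can have any dynamics with fading memory, provided that neither outcome is ever nearly certain. His prior has a smooth positive density, which may be correlated if there are two actions and is independent across actions otherwise. I show that as his discount factor $\delta$ tends to one, every strategy that is optimal under his wrong model earns at least the long-run payoff of the best constant action. Under the true lags studied by Li and Pei (2020), the frequency of his optimal action tends to one. In an investment problem with independent Beta priors and a large enough return, the longest delay that he overcomes is asymptotically $\log\log\frac1{1-\delta}$ divided by a Chernoff information.

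## 1 Introduction

I study a decision maker who overlooks the delay between his actions and their consequences, and ask whether optimal experimentation protects him from this mistake.

A manager who cuts maintenance keeps enjoying the results of past maintenance, and may credit them to the cut. Repenning and Sterman (2002) argue that such attribution errors hold organizations in *capability traps*. Li and Pei (2020) show that a Bayesian is also vulnerable: he can take his optimal action with arbitrarily small frequency, although the true outcome distributions belong to the support of his prior. Their proof uses two actions, two outcomes, a neglected lag of one period, and a specially chosen prior on three states. It leaves open whether an agent with a rich prior can learn his way out.

There is reason to doubt that he can. Attribution errors occur when the agent switches actions, and a patient agent switches many times while he experiments. The errors can therefore affect a substantial share of his data.

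Theorem 1 shows that he nevertheless succeeds. Suppose that outcomes are binary and that the agent believes there is no lag. Suppose also that his prior has a smooth positive density, independent across actions if there are more than two. As he becomes patient, he earns at least the long-run payoff of the best constant action with probability tending to one. This holds in every environment with fading memory and outcome probabilities bounded away from zero. With an independent prior, he takes inferior actions only $O(\log\frac1{1-\delta})$ times in his life, again with probability tending to one.

The reason is that an optimizing agent stays with an action while its recent record is good enough. Every trial of an underrated action can thus turn into a long spell, during which the lag stops mattering. A patient agent gives the action so many trials that one of them very likely does.

There are two obstacles to proving this. First, with a correlated prior the optimal strategy need not be an index rule, and it can even leave an action after a success (Bradt, Johnson and Karlin, 1956). I show that with two actions it agrees with an index rule up to a bounded number of observations. Second, the usual approximations of the Gittins index are too rough to determine the order of actions, and that order determines the attribution errors. I derive bounds at the scale of a single observation.

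Theorem 2 measures how much patience is needed. An investment lowers performance until it has been sustained for $k$ periods, and raises it afterward. With independent Beta priors and a large enough return, there is a sharp threshold between escaping the trap and staying in it. At the threshold, the horizon $1/(1-\delta)$ is doubly exponential in $k$.

For correctly specified agents, Rothschild (1974) shows that learning can be incomplete, and Aghion, Bolton, Harris and Jullien (1991) show that patience removes the expected loss. Fudenberg and He (2026) make this conclusion uniform over true states, for correlated priors and finitely many outcomes. These arguments compare the optimal strategy with one that samples and then commits. That comparison says nothing about realized payoffs when the agent's model of timing is wrong.

Within misspecified learning, Esponda and Pouzo (2021) study steady states of dynamic problems, and Fudenberg, Romanyuk and Strack (2017) show that patience can prevent convergence. Satpathy (2026) shows that a logit learner can permanently reject a profitable technology, because isolated trials reveal only what it pays a novice. Arora, Dekel and Tewari (2012) and Pike-Burke et al. (2018) handle memory and anonymous delays with algorithms designed to hold actions fixed. The agent here sees no reason to do so. To my knowledge, Theorem 1 is the first general payoff guarantee for exact Bayesian optimization under neglected lags.

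## 2 Model

In each period $t=1,2,\dots$, an agent chooses $a_t$ from a finite set $A$, observes $y_t\in\{0,1\}$, and receives $y_t-c(a_t)$. The costs $c(a)$ are known and arbitrary. Let $p_t$ be the true probability of a success, $y_t=1$, given the history and $a_t$.

**Assumption 1 (Fading memory).** There is $\underline p>0$ such that $\underline p\le p_t\le1-\underline p$ at every history. There are numbers $\mu(a)$ with the following property. For every $\varepsilon>0$ there is $k$ such that, if the agent holds action $a$ for $k$ periods after any history, the expected fraction of successes in those periods is within $\varepsilon$ of $\mu(a)$.

Write $w(a)=\mu(a)-c(a)$ and $w^*=\max_a w(a)$. The leading case is the distributed lag

$$p_t=\sum_{j\ge0}\omega_j\,\mu(a_{t-j}),\qquad \omega_j\ge0,\quad\sum_j\omega_j=1,\quad \mu(a)\in(0,1),\tag{2.1}$$

with actions before period 1 given. It includes the single lag $k^*$ of Li and Pei.

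The agent believes that $y_t$ is a Bernoulli draw with parameter $\theta_{a_t}$, independent of the past given $\theta\in[0,1]^A$.

**Assumption 2 (Smooth prior).** The prior density is proportional to
$$\varphi(\theta)\prod_{a\in A}\theta_a^{\alpha_a-1}(1-\theta_a)^{\beta_a-1},$$
where $\alpha_a,\beta_a>0$ and $\varphi$ is positive and Lipschitz on $[0,1]^A$. Either $|A|=2$ or the $\theta_a$ are independent.

A strategy is *optimal* if, after every history, it maximizes the agent's subjective expected payoff with discount factor $\delta\in(0,1)$. Let $\Sigma^*_\delta$ be the set of optimal strategies, and let
$$\ell=\log\frac1{1-\delta}.$$
Probabilities in the theorems refer to the true process.

**Remark:** Assumption 1 does not require the effects of past actions to add up. It allows $p_t$ to be any function of the last $k$ actions with values in $(0,1)$. It also allows $p_t$ to be driven by a finite hidden Markov state that is irreducible under each constant action.

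## 3 Result

Consider a Bernoulli sequence with parameter $\theta$. For a stopping time $\tau\ge1$, let $T_\tau(\theta)=\mathbb E_\theta\sum_{i=1}^\tau\delta^{i-1}$, which lies in $[1,e^\ell]$. The Gittins index of a belief $\pi$ on $[0,1]$ is
$$G(\pi)=\max_\tau\frac{\int\theta\,T_\tau\,d\pi}{\int T_\tau\,d\pi}.$$
Write $G(s,f)$ for the index of $\mathrm{Beta}(s,f)$.

At a given history, let $s_a$ be $\alpha_a$ plus the number of successes in periods when $a$ was chosen. Define $f_a$ likewise from $\beta_a$ and failures. Let $\Lambda$ be an integer Lipschitz constant for $\log\varphi$ in each coordinate. Define the *lower* and *upper indices*
$$\underline g_a=G(s_a,f_a+\Lambda)-c(a),\qquad \overline g_a=G(s_a+\Lambda,f_a)-c(a).$$

**Lemma 3.1.** *Under Assumption 2, an optimal strategy chooses $b$ only if $\overline g_b\ge\underline g_a$ for every $a\in A$.*

The proof is in Appendix B. The number $\Lambda$ depends on neither the history nor the discount factor.

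**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For every $\eta>0$ there are $\kappa>0$, $C<\infty$ and $\underline\delta<1$ such that, for every $\delta>\underline\delta$ and $\sigma\in\Sigma^*_\delta$, the following hold with probability at least $1-(1-\delta)^\kappa$.*

1. *For every $t$,*
$$\sum_{s=1}^t\big(y_s-c(a_s)\big)\ \ge\ t\,(w^*-\eta)-C\ell .$$
2. *If the prior is independent across actions, then actions with $w(a)<w^*$ are chosen at most $C\ell$ times in total.*

Summation by parts turns part 1 into the lower bound $w^*-\eta-C\ell(1-\delta)$ on the normalized discounted payoff. So the guarantee applies to discounted payoffs as well as to long-run averages.

**Corollary 3.1.** *Suppose the true process is (2.1), Assumption 2 holds, and $a^*$ uniquely maximizes $w$. Then*
$$\lim_{\delta\to1}\ \inf_{\sigma\in\Sigma^*_\delta}\ \liminf_{t\to\infty}\ \mathbb E^\sigma\Big[\frac1t\sum_{s=1}^t\mathbf 1\{a_s=a^*\}\Big]=1 .$$

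Indeed, under (2.1), $\sum_{s\le t}p_s=\sum_{s\le t}\mu(a_s)+o(t)$ uniformly over action sequences. Part 1 then forces the expected average of $w(a_s)$ toward $w^*$. The frequency in the corollary is the one that Li and Pei drive toward zero with a finitely supported prior.

The proof of Theorem 1 is in Appendix C. An example shows why exact optimality matters.

**Illustrative Example:** There are two costless actions, and $p_t=\mu(a_{t-1})$ with $\mu(1)>\mu(0)$. Consider alternating between the actions for about $\ell$ periods and then committing to the one with the better record. Under the agent's model, the normalized loss from this strategy vanishes as $\delta\to1$. Under the true process, it credits each action with the other's outcomes, and commits to action 0 with probability tending to one.

An optimal strategy behaves differently. Take independent Beta priors, so that the agent follows the higher index. Suppose he chooses action 1 when its index $g$ is clearly below $\mu(1)$. The index stays above $g$ as long as the frequency of successes from now on exceeds $g$ by a margin, however biased the earlier data are. Only the first new outcome is misattributed. Hence he keeps action 1 forever with a probability that is bounded below independently of $\delta$.

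The index of action 1 starts near one and moves in steps of order at most $1/\ell$. To fall through an interval below $\mu(1)$, it must set on the order of $\ell$ record lows. Each is a new opportunity to keep action 1 forever. The probability of missing all of them is exponentially small in $\ell$, which makes it a power of $1-\delta$.

## 4 Application: Capability Traps

Theorem 1 fixes the environment and lets patience grow. I now let the delay grow as well.

There are two costless actions, the status quo $0$ and investment $1$. Fix $0<\mu_L<\mu_0<\mu_H<1$ and a delay $k\ge1$. Actions before period 1 equal 0, and
$$p_t=\begin{cases}\mu_0&\text{if }a_t=0,\\ \mu_H&\text{if }a_t=a_{t-1}=\dots=a_{t-k}=1,\\ \mu_L&\text{otherwise.}\end{cases}$$
An agent who knew this technology would invest whenever $k(1-\delta)$ is small.

Let $D(x\|x')$ be the Kullback–Leibler divergence between Bernoulli distributions. For $x<x'$, let $q(x,x')$ be the point $q\in(x,x')$ at which $D(q\|x)=D(q\|x')$. This common value is the *Chernoff information* $\mathcal C(x,x')$.

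**Theorem 2.** *Fix independent Beta priors. Let $\delta\to1$, and let $k$ vary so that $(\log\ell)/k\to\lambda\in[0,\infty]$. There is $C$ such that, under any optimal strategies, the following hold with probability tending to one.*

1. *If $\lambda<\mathcal C(\mu_L,\mu_0)$, the agent invests at most $C\ell$ times, and never $k$ times in a row.*
2. *If $\lambda>D(\mu_0\|\mu_L)$, or if $\mathcal C(\mu_L,\mu_0)<\lambda<\mathcal C(\mu_L,\mu_H)$, he invests in all but at most $C\ell$ periods.*

*In particular, if $\mathcal C(\mu_L,\mu_H)>D(\mu_0\|\mu_L)$, the threshold between escape and the trap is*
$$k\ \sim\ \frac{\log\log\frac1{1-\delta}}{\mathcal C(\mu_L,\mu_0)}.$$

The last condition holds whenever $\mu_H$ is close enough to one. It also holds at $(\mu_L,\mu_0,\mu_H)=(0.3,0.4,0.6)$. Once it holds, a higher return does not move the threshold.

The proof is in Appendix D. Before giving up, the agent begins on the order of $\ell$ spells of investment. Near the end of this phase, a spell continues roughly as long as its outcomes are more likely under $\mu_0$ than under $\mu_L$. It therefore lasts $k$ periods with probability about $e^{-k\mathcal C(\mu_L,\mu_0)}$. The threshold equates this probability with $1/\ell$.

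## 5 Discussions

**Commitment payoffs:** Suppose $p_t\in(0,1)$ reflects the response of an audience to the agent's last $k$ actions. Then $w^*$ is his best payoff from committing to one action. By Theorem 1, a patient agent secures it without knowing that the audience reacts to him.

**The prior:** Some condition beyond full support is needed. Fudenberg and He (2026, Example 1) give a full-support prior with an atom under which even a correctly specified patient agent fails to learn.

**What remains open:** The results assume binary outcomes and an agent who believes that there is no lag. If he believes in a positive but incorrect lag, reordering actions changes what he knows when he acts, and the proof of Lemma 3.1 fails. That proof also does not cover correlated priors with three or more actions. Theorem 2 leaves open its boundary values and, for small returns, the range $\mathcal C(\mu_L,\mu_H)\le\lambda\le D(\mu_0\|\mu_L)$.

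## A Properties of the Index

Throughout the appendices, $\gamma>0$ and $C<\infty$ are constants that may change from line to line. They do not depend on $\delta$, the history or the strategy. Except in Appendix B, $\delta$ is sufficiently close to one, and $o(1)$ refers to this limit. For $\pi=\mathrm{Beta}(s,f)$, write $n=s+f$ and $m=s/n$. Both parameters are at least $\min_a\min\{\alpha_a,\beta_a\}$.

I use three standard facts (Gittins, 1979; Weber, 1992).

- The maximum defining $G$ is attained, and randomized stopping does not raise it.
- If $g<G(\pi)$, the rule that stops once the posterior's index is at most $g$ satisfies $\int(\theta-g)T_\tau\,d\pi>0$.
- With independent priors, an optimal strategy always chooses an action with the highest index net of cost.

If $h$ is positive and nondecreasing on $(0,1)$ and $g\in(0,1)$, then
$$\int(\theta-g)T_\tau h\,d\pi\ \ge\ h(g)\int(\theta-g)T_\tau\,d\pi,\tag{A.1}$$
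because $(\theta-g)(h(\theta)-h(g))\ge0$. So the index is monotone in the likelihood ratio order. For beliefs with a density, a success strictly raises it and a failure strictly lowers it.

By Stirling's formula and the Chernoff bound, the Beta density and tail satisfy
$$\pi(\theta)\asymp\sqrt{\frac{sf}{n}}\ \frac{e^{-nD(m\|\theta)}}{\theta(1-\theta)},\qquad \pi[x,1]\le e^{-nD(m\|x)}\quad(x\ge m),\tag{A.2}$$
where $\asymp$ means equality up to constant factors. In particular $\pi(\theta)\ge\gamma e^{-nD(m\|\theta)}$.

Let $g=G(s,f)$, and consider stopping when $\sum(y_i-g)$ first becomes negative. For $\theta<g$, Wald's identity gives $(g-\theta)T_\tau(\theta)\le1$. For $\theta\ge g+\varepsilon$, the probability of never stopping is bounded below in terms of $\varepsilon$: start with enough successes and then apply Hoeffding's inequality. Since $\int(\theta-g)T_\tau\,d\pi\le0$,
$$\pi[g+\varepsilon,1]\le C_\varepsilon e^{-\ell}.\tag{A.3}$$

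The first lemma is a form of the known approximation of the index by a confidence bound (Chang and Lai, 1987).

**Lemma A.1.** *Fix $\eta>0$.*

1. *If $G(s,f)\le1-\eta$, then $n\ge\gamma\ell$.*
2. *If $n\ge C\ell$, then $m\le G(s,f)\le m+\eta$.*
3. *Adding $o(\ell)$ observations changes $G(s,f)$ by $o(1)$, uniformly in $(s,f)$.*

*Proof.* Let $\Gamma>m$ solve $nD(m\|\Gamma)=\ell$, and fix $\varepsilon>0$. If $\Gamma+\varepsilon<1$, convexity gives $nD(m\|\Gamma+\varepsilon)\ge(1+\varepsilon)\ell$. Hence
$$G\le\Gamma+\varepsilon+e^\ell\pi[\Gamma+\varepsilon,1]\le\Gamma+\varepsilon+e^{-\varepsilon\ell}.$$

Suppose $G\le\Gamma-3\varepsilon$. Since $m\le G$, convexity gives $nD(m\|\theta)\le(1-\varepsilon)\ell$ on $[\Gamma-2\varepsilon,\Gamma-\varepsilon]$. This interval then has mass at least $\gamma\varepsilon e^{-(1-\varepsilon)\ell}$, contradicting (A.3).

Thus $G-\Gamma\to0$ uniformly. As a function of $(m,\ell/n)$, $\Gamma$ extends continuously to $[0,1]\times[0,\infty]$. It equals $m$ when $\ell/n=0$ and one when $\ell/n=\infty$. All three statements follow. ∎

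**Lemma A.2.** *Fix $\eta>0$ and let $g=G(s,f)$. If $i,j\ge0$, $i+j\ge1$ and $i/(i+j)\ge g+\eta$, then $G(s+i,f+j)>g$.*

*Proof.* Let $T=T_\tau$ attain $g$, and put $h(\theta)=(\theta/g)^i\big((1-\theta)/(1-g)\big)^j$. Because $\int(\theta-g)T\,d\pi=0$, it suffices to show that $\int(\theta-g)(h-1)T\,d\pi>0$.

The function $h$ increases on $[0,g+\eta]$, and $(\log h)'\ge2\eta$ on $(0,g+\eta/2]$. So the integrand is nonnegative on the first interval and at least $\gamma(\theta-g)^2$ on the second. Elsewhere it is at least $-e^\ell$. The integral is therefore at least
$$\gamma\big(\mathrm{Var}_\pi(\theta)-\pi[g+\eta/2,1]\big)-e^\ell\pi[g+\eta,1].$$

Here $\mathrm{Var}_\pi(\theta)\ge\gamma/n^2$, and $\pi[g+\eta/2,1]\le e^{-n\eta^2/2}$ by (A.2). For the last term, $D(m\|g+\eta)\ge D(m\|g+\eta/2)+\eta^2$. So (A.2) and (A.3) give
$$e^\ell\pi[g+\eta,1]\le Ce^{-n\eta^2}e^\ell\pi[g+\eta/4,g+\eta/2]\le Ce^{-n\eta^2}.$$
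The integral is positive once $n$ is large. Since $g\le1-\eta$, Lemma A.1 gives $n\ge\gamma\ell$. ∎

**Lemma A.3.** *Fix $\eta>0$. There is an integer $K$ such that, whenever $m\ge\eta$ and $G(s,f)\le1-\eta$:*

1. *one observation changes $G$ by at most $C/n$;*
2. *one failure lowers $G$ by at least $\gamma/n$;*
3. *$K$ successes raise $G$ by at least $\gamma/n$.*

*Proof.* Let $X_1,X_2,X_3$ be independent gamma variables with shapes $s,f,1$. Then $\theta=X_1/(X_1+X_2)$ has law $\mathrm{Beta}(s,f)$ and is independent of $B=(X_1+X_2)/(X_1+X_2+X_3)$. Moreover,
$$\theta^+=B\theta+1-B\sim\mathrm{Beta}(s+1,f),\qquad\theta^-=B\theta\sim\mathrm{Beta}(s,f+1).$$

An agent facing $\theta$ can draw $B$ himself and overwrite each outcome with a success with probability $1-B$. He can then apply the optimal rule for $\theta^+$ to the overwritten sequence. Overwriting with failures does the same for $\theta^-$. If $T^\pm$ are the discounted lengths of the two optimal rules, this gives
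$$G(s,f)\ge\frac{\mathbb E[\theta\,T^\pm(\theta^\pm)]}{\mathbb E[T^\pm(\theta^\pm)]}.\tag{A.4}$$

We have $\theta^+-\theta\le X_3/(X_1+X_3)$. The right side is independent of $\theta^+$ and has mean $1/(s+1)$. Hence
$$G(s+1,f)-G(s,f)\le\frac1{s+1}.\tag{A.5}$$

Next put $g=G(s,f+1)$ and $\Delta=G(s,f)-g$. Let $\nu$ be $\mathrm{Beta}(s,f+1)$ reweighted by $T^-$ and normalized. Its mean is $g$; call its variance $V$. We have
$$\theta-\theta^-\ge\theta^-(1-\theta^-)\frac{X_3}{X_2+X_3},$$
where the last factor is independent of $\theta^-$ and has mean $1/(f+1)$. So (A.4) gives $(f+1)\Delta\ge g(1-g)-V$.

Applying the same stopping rule without overwriting gives
$$\frac1{1-G(s,f)}\ \ge\ \int\frac{d\nu}{1-\theta}\ =\ \frac1{1-g}+\int\frac{(\theta-g)^2\,d\nu}{(1-g)^2(1-\theta)}\ \ge\ \frac1{1-g}+\frac V{(1-g)^2}.$$
Since $V\le1-g$, this implies $\Delta\ge V/2$. Combining the two bounds,
$$G(s,f)-G(s,f+1)\ge\frac{g(1-g)}{f+3}.\tag{A.6}$$

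This proves part 2. Choose $K$ with $K/(K+1)\ge1-\eta/2$. Lemma A.2 gives $G(s+K,f+1)>G(s,f)$. Together with (A.5), this shows that a failure lowers $G$ by at most $K/s$, which completes part 1. Together with (A.6) at $(s+K,f)$, it gives part 3. ∎

## B Proof of Lemma 3.1

As functions of $\theta_a$, the ratio $\varphi(\theta)/(1-\theta_a)^\Lambda$ is nondecreasing and $\varphi(\theta)/\theta_a^\Lambda$ is nonincreasing. So, given the other coordinates, the posterior of $\theta_a$ lies between $\mathrm{Beta}(s_a,f_a+\Lambda)$ and $\mathrm{Beta}(s_a+\Lambda,f_a)$ in the likelihood ratio order. With an independent prior, the net Gittins index of $a$ lies in $[\underline g_a,\overline g_a]$, and the lemma follows.

For $A=\{a,b\}$, I adapt the interchange argument of Varaiya, Walrand and Buyukkoc (1985). Suppose $\overline g_b<g<\underline g_a$, and take any pure continuation strategy that starts with $b$. It suffices to improve on it strictly.

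Let $r_i$ be the payoff from the $i$th future use of $a$, minus $g$. Define $r'_j$ likewise for $b$. Under the agent's model, these two sequences can be drawn in advance and are independent given $\theta$. Let $J_i$ be the number of uses of $b$ before the $i$th use of $a$. Let $I_j$ be the number of uses of $a$ before the $j$th use of $b$. Either is infinite if the use in question never occurs, and $j\le J_i$ is equivalent to $i>I_j$.

Up to a constant, the discounted payoff is
$$\sum_i\delta^{i-1+J_i}r_i+\sum_j\delta^{j-1+I_j}r'_j=\sum_i\delta^{i-1}r_i+(1-\delta)\sum_i\sum_{j\le J_i}\delta^{i+j-2}(r'_j-r_i).$$

Let $\tau\ge1$ be the number of uses of $a$ until $\underline g_a\le g$, possibly infinite. Consider using $a$ for $\tau$ periods and then running the original strategy, with the stored outcomes standing in for its first $\tau$ uses of $a$. This sets $J_i=0$ for $i\le\tau$ and leaves the other $J_i$ unchanged. The gain, divided by $1-\delta$, is
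$$\sum_j\delta^{j-1}\sum_{I_j<i\le\tau}\delta^{i-1}r_i\ -\ \sum_{i\le\tau}\delta^{i-1}\sum_{j\le J_i}\delta^{j-1}r'_j.\tag{B.1}$$

For the first term, condition on $\theta_b$ and the whole sequence $(r'_j)$. Then $I_j$ is a stopping time for $(r_i)$. At any point before $\tau$, continuing until $\tau$ has positive expected value under the prior $\mathrm{Beta}(s_a,f_a+\Lambda)$. By (A.1), the same is true under the conditional law of $\theta_a$. (If $g+c(a)\le0$, this is immediate.) So each inner sum has nonnegative expectation. For $j=1$ the expectation is positive, because $I_1=0$.

For the second term, condition on $\theta_a$ and the whole sequence $(r_i)$. Then $\tau$ is fixed and $J_i$ is a stopping time for $(r'_j)$. The conditional net index of $b$ is at most $\overline g_b<g$, so each inner sum has nonpositive expectation. Hence (B.1) has positive expectation. ∎

## C Proof of Theorem 1

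Fix $a^*$ with $w(a^*)=w^*$. Take $\eta<\underline p/5$ so small that none of the numbers $w(b)$ and $1-c(b)$ lies in $[w^*-6\eta,w^*)$. It suffices to prove the theorem with $4\eta$ in place of $\eta$. Put
$$I=[w^*-3\eta,\ w^*-2\eta],\qquad I'=[w^*-4\eta,\ w^*-\eta].$$

Every $w(b)$ is at distance at least $\eta$ from $I'$. If a lower or upper index of $b$ lies in $I'$, then $1-c(b)\ge w^*$, so that index is at most $1-\eta$ before subtracting the cost. By Lemma A.1, $b$ has then been used at least $\gamma_0\ell$ times, for some constant $\gamma_0>0$.

A *spell* is a maximal run of periods with the same action. Let $N_a$, $S_a$ and $R_a$ count the uses, successes and spells of $a$ so far. Take $k$ from Assumption 1 with $\varepsilon=\eta/10$. Call a history *typical* if, for every $a$,
$$|S_a-\mu(a)N_a|\le\tfrac\eta5N_a+3k(R_a+\ell),\tag{C.1}$$
and $S_a/N_a\in[\underline p/2,1-\underline p/2]$ whenever $N_a\ge\gamma_0\ell$.

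**Claim 1.** *With probability at least $1-e^{-\gamma\ell}$, every realized history is typical.*

*Proof.* Divide each spell of $a$ into blocks of $k$ periods. Complete an interrupted block with fictitious outcomes, drawn from the law that would have applied had $a$ been held. Given the past, each completed block has expected number of successes within $\varepsilon k$ of $k\mu(a)$.

By the Azuma–Hoeffding inequality and a union bound, with probability $1-e^{-\gamma\ell}$ the first $J$ blocks contain $Jk\mu(a)\pm2\varepsilon Jk$ successes for all $J\ge\ell$. For $J<\ell$, the error is at most $k\ell$. The number $J$ of blocks begun satisfies $0\le Jk-N_a\le kR_a$, which gives (C.1). The bounds on $S_a/N_a$ follow from the same inequality applied to single outcomes. ∎

**Claim 2.** *There is $\rho>0$, independent of $\delta$, with the following property. If $a^*$ is chosen at a typical history with $\underline g_{a^*}\in I$, then with conditional probability at least $\rho$, $\underline g_{a^*}$ never falls below its current value.*

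*Proof.* Call a history *secure* if, from then on, $a^*$ is chosen as long as $\underline g_{a^*}$ is at least its value at that history.

*Step 1: Reaching a secure history.* Suppose that in each of the next $M$ periods, the outcome is a success if $a^*$ is chosen and a failure otherwise. This has probability at least $\underline p^M$ and does not lower $\underline g_{a^*}$. I show that it leads to a secure history if the constant $M$ is large enough.

If the prior is independent, each success raises the Gittins index of $a^*$, so $a^*$ is chosen throughout. For large $M$, Lemma A.2 gives
$$G(s_{a^*}+M,f_{a^*}+\Lambda)>G(s_{a^*}+\Lambda,f_{a^*}).$$
The new lower index of $a^*$ thus exceeds its old upper index, and hence the net Gittins index of every other action. The history is secure.

Now let $A=\{a^*,b\}$. By Lemma 3.1, a history with $\overline g_b<\underline g_{a^*}$ is secure, and the specified outcomes preserve this inequality. So suppose $\overline g_b\ge\underline g_{a^*}$. Since $a^*$ is chosen, we also have $\underline g_b\le\overline g_{a^*}$. By Lemma A.1(3), all four indices stay in $I'$ during the next $M$ periods.

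The two sample sizes are then comparable. For either action $a$, if $N_a\ge C\ell$, Lemma A.1(2) gives $|S_a/N_a-\mu(a)|\ge\eta/2$. So (C.1) implies $N_a\le C(R_a+\ell)$ in all cases. The other action has been used at least $R_a-1$ times and at least $\gamma_0\ell$ times. Hence $N_{a^*}\asymp N_b$.

Lemma A.3 now gives
$$\overline g_b-\underline g_{a^*}\le(\overline g_b-\underline g_b)+(\overline g_{a^*}-\underline g_{a^*})\le C/N_{a^*}.$$
Each failure of $b$, and each $K$ successes of $a^*$, reduce the left side by at least $\gamma/N_{a^*}$. For large $M$ it becomes negative.

*Step 2: Staying there.* At the secure history, $\underline g_{a^*}+c(a^*)\le\mu(a^*)-\eta$. By Lemma A.2, the index never falls below this value if the running frequency of later successes stays at least $\mu(a^*)-\eta/2$. It remains to bound the probability of this event when $a^*$ is held forever.

By Assumption 1 and the Azuma–Hoeffding inequality for blocks, there is a constant $B$ such that, after any history, all partial sums of $y_t-\mu(a^*)+\eta/2$ exceed $-B$ with probability at least $1/2$. An initial run of $\lceil2B/\eta\rceil$ successes covers this deficit, and its probability is bounded below. ∎

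**Part 1.** By Lemma A.1, $\underline g_{a^*}$ starts above $I$ and moves in steps of size $o(1)$. At typical histories, Lemma A.3 bounds its steps within $I'$ by $C/\ell$. It moves only when $a^*$ is chosen. So on a typical path, it can fall below $I$ only after $a^*$ has been chosen at $\gamma\ell$ successive record lows in $I$, each followed by a further fall.

Applying Claim 2 at these stopping times bounds the probability of this event by $(1-\rho)^{\gamma\ell}$. Thus, with probability at least $1-e^{-\gamma\ell}$, all histories are typical and $\underline g_{a^*}\ge w^*-3\eta$ forever.

On this event, Lemma 3.1 gives $\overline g_a\ge w^*-3\eta$ whenever $a$ is chosen. By Lemma A.1(2), at such times
$$N_a\le C\ell\quad\text{or}\quad S_a/N_a-c(a)\ge w^*-4\eta.\tag{C.2}$$
Apply (C.2) at the last use of each action up to period $t$, and add over actions. This gives part 1, since $e^{-\gamma\ell}=(1-\delta)^\gamma$.

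**Part 2.** Work on the same event, and let $w(b)<w^*$, so that $w(b)<w^*-6\eta$. By (C.1) and (C.2),
$$N_b\le C(R_b+\ell)\quad\text{whenever $b$ is chosen.}\tag{C.3}$$

Let $h_j$ be the Gittins index of $b$ at the start of its $j$th spell. The other indices are fixed during a spell, so the spell ends at its lowest index. Hence $h_j$ is the lowest index that $b$ has had so far.

For $j\ge C\ell$, typicality and Lemma A.1(2) make Lemma A.3 applicable at the start of spell $j$, and (C.3) gives $N_b\le Cj$. So there is a constant $M$ such that, if the next $M$ uses of $b$ all fail, its upper index ends at least $\gamma/j$ below its initial lower index. In that case $h_{j+M}\le h_j-\gamma/j$, provided spell $j+M$ occurs.

Take $j$ to be a multiple of $M$. These trials involve disjoint sets of outcomes, and each has conditional probability at least $\underline p^M$ of consisting only of failures. Consider the ranges $[J,2J)$ with $J=2^i\lceil C\ell\rceil$. By the Azuma–Hoeffding inequality, with probability $1-e^{-\gamma\ell}$ a fixed fraction of the trials do so in every completed range. Each completed range then lowers $h_j$ by a constant. Since indices are bounded, $b$ has at most $C\ell$ spells, and (C.3) finishes the proof. ∎

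## D Proof of Theorem 2

I first sharpen Lemma A.1. Define
$$F(s,f;g)=nD(m\|g)+\log\frac1{1-g}+\frac32\log n .$$

**Lemma D.1.** *Fix $\eta>0$. If $m\ge\eta$ and $g=G(s,f)\ge m+\eta$, then $|F(s,f;g)-\ell|\le C$.*

*Proof.* Let $H=\int(\theta-g)^+d\pi$, and write $\theta=g+(1-g)z$. Then
$$\frac{\pi(\theta)}{\pi(g)}=\Big(1+\frac{(1-g)z}{g}\Big)^{s-1}(1-z)^{f-1}.$$
For large $n$, this ratio is at most $e^{-\gamma nz}$ on $[0,1)$ and at least $e^{-Cnz}$ on $[0,1/2]$. For bounded $n$, it is comparable to $(1-z)^{f-1}$. So (A.2) gives
$$H\asymp(1-g)^2\pi(g)/n^2\asymp e^{-F(s,f;g)},$$
and a fixed share of $H$ comes from $z\ge1/(2n+2)$. It remains to show that $e^\ell H\asymp1$.

For the optimal rule, gains above $g$ equal losses below $g$. Therefore $e^\ell H\ge\int(g-\theta)^+d\pi\ge\eta$.

For the reverse bound, stop when $\sum(y_i-m-\eta/2)<0$ or $\sum(y_i-g)<-M(n+1)$, where $M$ is a large constant. For $\theta>g$, the first condition is never met with probability at least $\gamma$. The second is met with probability at most $e^{-zM(n+1)}$, because $\mathbb E_\theta e^{-z(y-g)}\le1$. So the gains of this rule are at least $\gamma e^\ell H$.

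By Wald's identity, $(g-\theta)T_\tau(\theta)$ is at most $4/\eta$ for $\theta\le m+\eta/4$. It is at most $M(n+1)+1$ for the remaining $\theta<g$, which have mass at most $e^{-n\eta^2/8}$. So the losses are bounded. Gains cannot exceed losses at $g=G(s,f)$, which gives $e^\ell H\le C$. ∎

With $u=1+\log\frac1{1-g}$, the relevant derivatives are
$$\frac{\partial(nD)}{\partial s}=-\log\frac gm,\qquad\frac{\partial(nD)}{\partial f}=\log\frac{1-m}{1-g},\qquad\frac{\partial F}{\partial u}=\frac{n(g-m)}g+1.\tag{D.1}$$

Let $G_0$ and $G_1$ be the Gittins indices of the two actions. In the *auxiliary process*, the actions draw from independent i.i.d. sequences with means $\mu_0$ and $\mu_L$. It can be coupled to agree with the true process until the first spell of $k$ investments is completed.

**Claim 3.** *Let $x\in[\mu_0,1)$ and $\lambda<\mathcal C(\mu_L,x)$. For small $\varepsilon>0$, with probability tending to one, the auxiliary process has no spell of at least $k$ investments during which $G_0\ge x-\varepsilon$.*

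*Proof.* Restrict attention to the event that each posterior mean stays within $\varepsilon$ of its true value after $N$ observations. Its probability tends to one as $N\to\infty$, independently of $\delta$. Constants may depend on $\varepsilon$ and $N$. Before $N$ observations, a posterior mean is bounded away from zero and one and the index is $1-o(1)$, so Lemma D.1 applies there too.

Consider a spell of investment that starts from $(s,f)$, with $G_0=g\ge x-\varepsilon$. Whenever the agent invests, $G_1\ge g$. Lemma D.1 then gives
$$F(\cdot\,;g)\le\ell+C\quad\text{at each choice in the spell.}\tag{D.2}$$
Since $D(m\|g)\ge\gamma u$, this implies $n\le C\ell/u$. I claim that also
$$F(s,f;g)\ge\ell-Cu.\tag{D.3}$$

If the spell starts in period 1, Lemma D.1 for action 0 gives $u\ge\gamma\ell$, and (D.3) is trivial. Otherwise action 0 has just failed from an index $g'\ge G(s,f)$. Let $u'$ correspond to $g'$. Then $u'-u\le Cu^2/\ell$, by one of two arguments.

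- If $g\le(1+\mu_0)/2$, this follows from Lemmas A.1 and A.3.
- Otherwise Lemma D.1 applies to action 0 before and after the failure. Let $n_0$ be the sum of its Beta parameters. The failure raises its $F(\cdot\,;g)$ by at most $Cu$, while $\partial F/\partial u\ge\gamma n_0$ and $n_0\ge\gamma\ell/u$.

Hence $F(s,f;g)\ge F(s,f;g')-(n+1)(u'-u)\ge\ell-Cu$, which is (D.3).

Suppose the spell lasts at least $k$ periods, with $i$ successes and $j$ failures in the first $k-1$. Each of the first $N$ observations of action 1 changes $F$ by at most $Cu$. So (D.1)–(D.3) give
$$j\log\frac{1-\mu_L-\varepsilon}{1-g}-i\log\frac g{\mu_L-\varepsilon}\le Cu.$$

The first logarithm is at least $\gamma u$. The ratio $\log\frac g{\mu_L}\big/\log\frac{1-\mu_L}{1-g}$ decreases in $g$, and equals $(1-q)/q$ at $g=x$, where $q=q(\mu_L,x)$. Since $k\to\infty$,
$$\frac i{i+j}\ge q-O(\varepsilon)-o(1),$$
where the $O(\varepsilon)$ term does not depend on $N$.

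The spell starts within the first $C\ell$ entries of the sequence for action 1. By the Chernoff bound, the probability that any of these starting points gives such a frequency is at most
$$C\ell\exp\big\{-(k-1)\big(\mathcal C(\mu_L,x)-O(\varepsilon)-o(1)\big)\big\}.$$
This tends to zero for small $\varepsilon$. ∎

**Part 1.** By Lemma A.1 and the strong law, $G_0\ge\mu_0-\varepsilon$ forever with probability tending to one. Claim 3 with $x=\mu_0$ then rules out any spell of $k$ investments, so the true and auxiliary processes coincide. By Lemma A.1(2), $G_1<\mu_0-\varepsilon$ after $C\ell$ investments, and investment stops.

**Part 2.** Let $I=[\mu_0+\varepsilon,\mu_0+2\varepsilon]$, with $\varepsilon$ small. An *attempt* is a period in which the agent invests and $G_1$ is at a new record low in $I$. With probability tending to one, the posterior mean of action 1 is at least $\mu_L/2$ from $\gamma\ell$ uses onward. As in Appendix C, $G_1$ can then fall below $I$ only after $\gamma\ell$ attempts.

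Fix $x\in(\mu_L,1)$. For $k$ i.i.d. draws with mean $\mu_L$, every prefix has success frequency at least $x$ with probability at least
$$\gamma(k+1)^{-2}e^{-kD(x\|\mu_L)}.\tag{D.4}$$
Indeed, if the whole sequence has frequency at least $x$, some cyclic shift of it has this property for every prefix. The usual lower bound on a binomial tail then gives (D.4). Raising some success probabilities to $\mu_H$ preserves the bound. If $D(x\|\mu_L)<\lambda$, then (D.4) is at least $\ell^{-1+\gamma}$.

*Case 1: $\lambda>D(\mu_0\|\mu_L)$.* Take $x=\mu_0+3\varepsilon$. After an attempt, require every prefix of the next $k$ outcomes to have frequency at least $x$. Require the same of all later outcomes, which have mean $\mu_H$. By Lemma A.2, $G_1$ then stays above its current value and the agent invests forever. This has probability at least $\ell^{-1+\gamma}$.

*Case 2: $\mathcal C(\mu_L,\mu_0)<\lambda<\mathcal C(\mu_L,\mu_H)$.* Here $k=O(\log\ell)$. I first show that the posterior mean of action 1 stays near $\mu_L$ until an infinite spell begins.

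By Claim 3 with $x=\mu_H$, there is $\varepsilon_1>0$ such that, with probability tending to one, $G_0<\mu_H-\varepsilon_1$ during the first spell of at least $k$ investments, if there is one. The same holds during later spells, because $\min\{G_0,G_1\}$ never increases. By Lemma A.1(3), $G_1\le\mu_H-\varepsilon_1/2$ when such a spell reaches its first period with $p_t=\mu_H$.

By Lemma A.2, the spell then lasts forever with probability at least $\gamma$. It ends after exactly $j$ further periods with probability at most $e^{-\gamma j}$. So finite spells with $G_0<\mu_H-\varepsilon_1$ contain a bounded expected number of periods with $p_t=\mu_H$. With probability tending to one, the posterior mean of action 1 is therefore within $\varepsilon$ of $\mu_L$ at every attempt that precedes an infinite spell.

Consider an attempt at which this bound holds, with index $g$. Require $M$ successes, followed by $k$ outcomes whose prefixes all have frequency at least $x=q(\mu_L,\mu_0)+C_1\varepsilon$. For a suitable constant $C_1$, (D.1) shows that no such prefix raises $nD(m\|g)$. The term $\frac32\log n$ changes by $o(1)$. The initial successes raise $G_1$ and lower $F(\cdot\,;g)$ by at least $\gamma M$. For a large constant $M$, Lemma D.1 therefore keeps $G_1$ above $g$ throughout these periods.

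At the end of them, $G_1=g+o(1)$ and outcomes have mean $\mu_H$. By Lemma A.2, $G_1$ stays above $g$ forever with probability at least $\gamma$. For small $\varepsilon$ we have $D(x\|\mu_L)<\lambda$, so the attempt again succeeds with probability at least $\ell^{-1+\gamma}$.

In both cases, the probability that $\gamma\ell$ such attempts all fail tends to zero. So with probability tending to one, action 0 is chosen only when $G_0\ge G_1\ge\mu_0+\varepsilon$. By Lemma A.1(2) and the strong law, this happens at most $C\ell$ times. ∎
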